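# Complementary Parameters and the Euclidean Dimension of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian network classifies a Boolean vector by comparing its probabilities under two settings of the parameters. Nakamura, Schmitt, Schmitt, and Simon proved that, for a full or reduced collection of $D$ parameters, the smallest inner product space representing these classifiers has dimension between $D$ and $2D$. We give a short proof. If the second parameter setting is the complement of the first, the log-likelihood ratio is an injective linear function of the log-odds. The lower bound follows by elementary linear algebra, and so does the quadratic lower bound for the logistic autoregressive network. A separate short argument, combined with Forster's theorem, shows that this network in fact requires dimension $2^{\Omega(n)}$, where $n$ is the number of nodes. Nakamura et al. had shown this only for a modified network.

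**Keywords:** Bayesian network, linear arrangement, Euclidean dimension, VC dimension, log-odds

## 1 Introduction

Kernel methods learn classifiers that are linear in a suitable feature space. Bayesian networks reach a decision differently: they describe one distribution for each label and choose the label under which the instance is more probable. To treat the second kind of classifier by methods designed for the first, one needs a feature space in which all decisions of the network become linear.

Nakamura et al. (2005) asked for the least dimension $\mathrm{Edim}(\mathcal N)$ of such a space when $\mathcal N$ is a network with $n$ binary nodes. Their main theorem states that

$$D\le \mathrm{Edim}(\mathcal N)\le 2D$$

if $\mathcal N$ has a full or reduced collection of $D$ parameters, with a sharper upper bound in the full case. They also obtained the lower bound $n(n-1)/2$ for the logistic autoregressive network.

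The upper bounds are read off from the product form of the distributions, so the work lies in the lower bounds. For these, Nakamura et al. introduce a class of decision lists, compute its Vapnik-Chervonenkis (VC) dimension, and simulate the lists by the network. The simulation uses a hierarchy of probabilities, the smallest doubly exponentially small in $n$, and an estimate showing that one term of the log-likelihood ratio outweighs all others. The construction is then adapted to reduced parameter collections and again to the logistic network.

We replace these steps by one identity. Let $Q$ arise from $P$ by changing every parameter $p$ into $1-p$, and let $g_i$ be the conditional log-odds of node $i$ under $P$. Then

$$\log\frac{P(x)}{Q(x)}=\sum_{i=1}^n(2x_i-1)\,g_i(x).$$

The right-hand side ranges over a vector space of dimension $D$, and such a space shatters $D$ points. The proof covers all three types of network at once. It needs no auxiliary concept class, no estimate, no limit, and no result beyond basic linear algebra.

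Nakamura et al. also proved an exponential lower bound for a modified logistic network. They simulated threshold circuits for parity and applied a theorem of Forster (2002). We keep their reduction to parity but replace the circuits by a pair of univariate polynomials. This works for the unmodified network too, which answers a question they left open.

Several of our ingredients are known. The upper bounds are proved essentially as in Nakamura et al., and a similar linearization appears in Janzing and Herrmann (2003). The link between the dimension of a function space and its VC dimension is due to Dudley (1978); we include the few lines needed. Lee et al. (1995), with a correction by Erlich et al. (1997), bound the VC dimension of smoothly parameterized classes from below by the dimension of suitable manifolds of parameters. Heckerman and Meek (2019) compute the dimension of the manifold of posterior log-odds of a Bayesian network classifier.

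Closest to our argument is the work of Varando et al. (2015), who identify the classifiers of networks without V-structures with the signs of a space of polynomials. For undirected models, Varando et al. (2018) realize a discriminant function $f$ by the symmetric choice of densities proportional to $e^{\pm f/2}$, with the label probabilities absorbing the normalization. Our choice is symmetric node by node. It therefore applies to every directed acyclic graph and needs no adjustable label probabilities. Exact values for particular networks and extensions to non-binary nodes have been studied by Yang and Wu (2009, 2012) and Li and Yang (2018). We are not aware of an earlier proof of the lower bounds by complementing parameters, although we have not been able to consult the full texts of these last three papers.

Section 2 fixes the notation. Section 3 contains the upper bounds, and Section 4 the lower bounds and the main theorem. Section 5, on which the main theorem does not depend, gives the exponential bound. Section 6 lists some remaining questions.

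**Bibliographic Note.** Our Corollary 1 comprises the three statements that Nakamura et al. single out as their main results, numbered Corollary 3, Corollary 5, and Theorem 7 in their manuscript. Section 5 covers their Theorem 9 and the resulting bound. We do not revisit their exact values for special networks or their upper bound on the VC dimension of logistic networks.

## 2 Preliminaries

The definitions in this section agree with those of Nakamura et al. (2005). Logarithms are natural, $2^M$ is the power set of $M$, and $\sigma(y)=1/(1+e^{-y})$. We put $\mathrm{sign}(y)=1$ for $y\ge0$ and $\mathrm{sign}(y)=-1$ for $y<0$.

### 2.1 Concept Classes and VC Dimension

A *concept class* $\mathcal C$ is a set of functions $\mathcal X\to\{-1,1\}$. It *shatters* a finite set $S\subseteq\mathcal X$ if every function $S\to\{-1,1\}$ extends to a member of $\mathcal C$. The supremum of the sizes of shattered sets is $\mathrm{VCdim}(\mathcal C)$.

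### 2.2 Bayesian Networks and Their Log-Odds

**Definition 1.** A *Bayesian network* $\mathcal N$ on the nodes $1,\dots,n$ assigns to node $i$ a set $P_i\subseteq\{1,\dots,i-1\}$ of $m_i$ parents and parameters $p_{i,\alpha}\in\,]0,1[$, one for each $\alpha\in\{0,1\}^{m_i}$. The parameters may be subject to constraints. For $x\in\{0,1\}^n$, write $p_i(x)=p_{i,\alpha}$, where $\alpha$ is the restriction of $x$ to $P_i$. Each admissible choice of parameters defines a distribution

$$P(x)=\prod_{i=1}^n p_i(x)^{x_i}\,(1-p_i(x))^{1-x_i}.\tag{1}$$

Let $\mathcal D_{\mathcal N}$ be the set of these distributions. The concept class of $\mathcal N$ is

$$\mathcal C_{\mathcal N}=\{\mathrm{sign}(\log(P/Q))\mid P,Q\in\mathcal D_{\mathcal N}\}.$$

**Definition 2.** We distinguish three types of network.

- (a) An *unconstrained* network admits all parameter values.
- (b) A network with a *reduced parameter collection* comes with surjections $R_i:\{0,1\}^{m_i}\to\{1,\dots,d_i\}$. Its only constraint is that $p_{i,\alpha}=p_{i,\alpha'}$ whenever $R_i(\alpha)=R_i(\alpha')$.
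- (c) The *logistic autoregressive* network $\mathcal N_\sigma$ has $P_i=\{1,\dots,i-1\}$ and $p_i(x)=\sigma\bigl(\sum_{j<i}w_{i,j}x_j\bigr)$ with arbitrary real weights $w_{i,j}$.

The *log-odds* of node $i$ is the function

$$g_i(x)=\log\frac{p_i(x)}{1-p_i(x)},\qquad\text{so that}\qquad p_i(x)=\sigma(g_i(x)).$$

Since $\sigma$ maps $\mathbb R$ bijectively onto $]0,1[$, Definition 2 says in each case that $(g_1,\dots,g_n)$ ranges over a product $G_1\times\dots\times G_n$. Here $G_i$ is the following vector space of functions of $x_1,\dots,x_{i-1}$.

| Type | $G_i$ | $\dim G_i$ |
|---|---|---|
| (a) | all real functions of the parent pattern $\alpha$ | $2^{m_i}$ |
| (b) | all real functions of $R_i(\alpha)$ | $d_i$ |
| (c) | the span of $x_1,\dots,x_{i-1}$ | $i-1$ |

### 2.3 Linear Arrangements

**Definition 3.** A *linear arrangement* of dimension $d$ for $\mathcal C$ consists of vectors $u_f,v_x\in\mathbb R^d$ with $f(x)=\mathrm{sign}(u_f^\top v_x)$ for all $f\in\mathcal C$ and $x\in\mathcal X$. The least such $d$ is the *Euclidean dimension* $\mathrm{Edim}(\mathcal C)$.

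We abbreviate the two dimensions of $\mathcal C_{\mathcal N}$ as $\mathrm{VCdim}(\mathcal N)$ and $\mathrm{Edim}(\mathcal N)$. The following fact is standard (Dudley, 1978).

**Lemma 1.** $\mathrm{VCdim}(\mathcal C)\le\mathrm{Edim}(\mathcal C)$.

*Proof.* Suppose that $\mathcal C$ has an arrangement of dimension $d$ and shatters a set $S$ with $|S|>d$. There is a linear relation $\sum_{s\in S}\lambda_sv_s=0$ in which some $\lambda_s$ is negative. Choose $f\in\mathcal C$ with $f(s)=\mathrm{sign}(\lambda_s)$ on $S$. Every term of $\sum_s\lambda_su_f^\top v_s$ is nonnegative, and those with $\lambda_s<0$ are positive. But the sum is zero. □

## 3 Upper Bounds from the Product Form

**Theorem 1.** *An unconstrained network has* $\mathrm{Edim}(\mathcal N)\le\bigl|\bigcup_{i=1}^n2^{P_i\cup\{i\}}\bigr|$. *A network with a reduced parameter collection has* $\mathrm{Edim}(\mathcal N)\le2\sum_{i=1}^nd_i$.

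*Proof.* Suppose that $\log P$ lies in the span of fixed functions $\phi_1,\dots,\phi_d$ for all $P\in\mathcal D_{\mathcal N}$. Then so does every $\log(P/Q)$. Its coefficient vector, together with $v_x=(\phi_1(x),\dots,\phi_d(x))$, gives an arrangement of dimension $d$.

In the unconstrained case, the logarithm of the $i$th factor of (1) depends only on the Boolean variables indexed by $P_i\cup\{i\}$. It is therefore a linear combination of the monomials $\prod_{j\in J}x_j$ with $J\subseteq P_i\cup\{i\}$. In the reduced case, it depends only on the pair $(x_i,R_i(\alpha))$. It is therefore a linear combination of the indicator functions of the $2d_i$ values of this pair. Collecting these functions over all $i$ proves both bounds. □

## 4 Lower Bounds via Complementary Parameters

The next theorem gives all three lower bounds.

**Theorem 2.** *Every network of type (a), (b), or (c) satisfies*

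$$\mathrm{VCdim}(\mathcal N)\ \ge\ D:=\sum_{i=1}^n\dim G_i.$$

*Proof.* Given $g\in G_1\times\dots\times G_n$, let $P,Q\in\mathcal D_{\mathcal N}$ have the log-odds $g$ and $-g$, respectively. Thus $Q$ has $1-p_i(x)$ where $P$ has $p_i(x)$. The quotient of their $i$th factors in (1) is $p_i(x)/(1-p_i(x))$ if $x_i=1$, and the reciprocal if $x_i=0$. Hence

$$\log\frac{P(x)}{Q(x)}=\sum_{i=1}^n(2x_i-1)\,g_i(x)=:L_g(x).\tag{2}$$

The linear map $g\mapsto L_g$ is injective. Indeed, for $g\ne0$, take the largest $i$ with $g_i\ne0$ and a point $x$ with $g_i(x)\ne0$. Flipping $x_i$ negates the $i$th term of (2) and changes no other term, so $L_g\neq0$.

The $2^n\times D$ matrix of this map therefore has $D$ linearly independent rows. Let $S\subseteq\{0,1\}^n$ be the set of points indexing them. Then $L_g$ takes any prescribed real values on $S$ for a suitable $g$. By (2), $S$ is shattered. □

Lemma 1, Theorems 1 and 2, and the table in Section 2.2 now give the main theorem.

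**Corollary 1 (Nakamura et al., 2005).**

*(a) For an unconstrained network,*

$$\sum_{i=1}^n2^{m_i}\le\mathrm{VCdim}(\mathcal N)\le\mathrm{Edim}(\mathcal N)\le\Bigl|\bigcup_{i=1}^n2^{P_i\cup\{i\}}\Bigr|\le2\sum_{i=1}^n2^{m_i}.$$

*(b) For a network with a reduced parameter collection,*

$$\sum_{i=1}^nd_i\le\mathrm{VCdim}(\mathcal N)\le\mathrm{Edim}(\mathcal N)\le2\sum_{i=1}^nd_i.$$

*(c) For the logistic autoregressive network,*

$$n(n-1)/2\le\mathrm{VCdim}(\mathcal N_\sigma)\le\mathrm{Edim}(\mathcal N_\sigma).$$

**Example 1.** For $0\le k\le n$, the Markov chain $\mathcal N_k$ of order $k$ is the unconstrained network with $P_i=\{j\ge1\mid i-k\le j<i\}$. The union in (a) consists of the empty set and, for each $i$, of $2^{m_i}$ sets with maximum $i$. So we recover the bounds of Nakamura et al. for this network, which differ by one:

$$(n-k+1)2^k-1\le\mathrm{Edim}(\mathcal N_k)\le(n-k+1)2^k.$$

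**Remark.** Multiplying $g$ by a small positive number does not change the signs in (2). The lower bounds therefore persist when all conditional probabilities are confined to an arbitrarily small open interval around $1/2$.

## 5 Lower Bounds via Polynomials for Parity Functions

In this section the networks have $n+2$ nodes, numbered $0,\dots,n+1$.

**Definition 4.** The *modified logistic autoregressive network* $\mathcal N'_\sigma$ of Nakamura et al. agrees with $\mathcal N_\sigma$ on the nodes $0,\dots,n$. Its last node has $p_{n+1}(x)=\sigma\bigl(\sum_{i=0}^nw_i\,p_i(x)\bigr)$ with arbitrary real weights $w_i$.

Both networks can compute all parity functions of $n/2$ variables.

**Theorem 3.** *Let $n=2m\ge2$, and let $\mathcal N$ be $\mathcal N_\sigma$ or $\mathcal N'_\sigma$. For $x\in\{0,1\}^m$, put*

$$x'=(1,x_1,\dots,x_m,0,\dots,0,1)\in\{0,1\}^{n+2}.$$

*For every $a\in\{0,1\}^m$ there are $P,Q\in\mathcal D_{\mathcal N}$ such that*

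$$(-1)^{a^\top x}\log\frac{P(x')}{Q(x')}>0\qquad\text{for all }x\in\{0,1\}^m.$$

*Proof.* Consider the polynomials

$$A(z)=\prod_{k=1}^m(1+z/k),\qquad B(z)=A(z)+\varepsilon\prod_{k=1}^m(2^{k-1/2}-z).$$

The values of $A$ at $-\frac12,-\frac32,\dots,-m-\frac12$ are nonzero and alternate in sign. Fix $\varepsilon>0$ so small that the same holds for $B$. Then $B$ has $m$ distinct negative roots $-b_1,\dots,-b_m$, and so

$$B(z)=\gamma\prod_{k=1}^m(1+z/b_k),\qquad\gamma=B(0)>0.$$

Write $z=2^{a^\top x}$. We choose the weights as follows, setting all those not mentioned to zero.

- For $k=1,\dots,m$, node $m+k$ has weight $-\log b$ from node $0$ and weight $a_j\log2$ from node $j$, for $1\le j\le m$. Its factor at $x'$ is $1-\sigma(\log(z/b))=1/(1+z/b)$. Take $b=k$ for $P$ and $b=b_k$ for $Q$.
- The last node has $w_{n+1,0}=c$ in $\mathcal N_\sigma$ and $w_0=2c$ in $\mathcal N'_\sigma$. Since $x'_0=1$ and $p_0=1/2$, its factor at $x'$ is $\sigma(c)$ in both cases. Take $c=\log\gamma$ for $P$ and $c=-\log\gamma$ for $Q$. The quotient of these two factors is $\gamma$.

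The nodes $0,\dots,m$ contribute equal factors to $P$ and $Q$. Therefore

$$\frac{P(x')}{Q(x')}=\frac{B(z)}{A(z)}=1+\frac{\varepsilon}{A(z)}\prod_{k=1}^m\bigl(2^{k-1/2}-2^{a^\top x}\bigr).$$

Here $A(z)>0$, no factor of the product vanishes, and exactly $a^\top x$ factors are negative. □

To pass to the Euclidean dimension we use, as Nakamura et al. do, the following published result. It is the only result in this article that we use without proof.

**Theorem 4 (Forster, 2002).** *If a real matrix $(M_{a,x})_{a,x\in\{0,1\}^m}$ satisfies $(-1)^{a^\top x}M_{a,x}>0$ for all $a$ and $x$, then its rank is at least $2^{m/2}$.*

**Corollary 2.** *For even $n\geq 2$, the networks $\mathcal N_\sigma$ and $\mathcal N'_\sigma$ with $n+2$ nodes both have Euclidean dimension at least $2^{n/4}$.*

*Proof.* Take an arrangement of dimension $d$. For each $a$, let $P,Q$ be as in Theorem 3, and let $u_a$ and $\bar u_a$ be the vectors of the concepts $\mathrm{sign}(\log(P/Q))$ and $\mathrm{sign}(\log(Q/P))$. These concepts take opposite values at every $x'$. Hence $M_{a,x}=(u_a-\bar u_a)^\top v_{x'}$ is nonzero and has sign $(-1)^{a^\top x}$. As $M$ has rank at most $d$, Theorem 4 gives $d\ge2^{n/4}$. □

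For odd $n\ge 3$, inserting a node with zero weights before the last node gives the bound $2^{(n-1)/4}$.

## 6 Conclusions and Open Problems

The log-likelihood ratios of a Bayesian network need not form a vector space. For the three types of network in Definition 2, however, the ratios of complementary pairs do, and this space has one dimension per parameter. That observation accounts for all the lower bounds in the main theorem of Nakamura et al. The proof applies unchanged to any network with binary nodes whose log-odds range independently over vector spaces.

Two questions are not settled by these arguments. The first is where $\mathrm{Edim}(\mathcal N)$ lies between $D$ and $2D$ for a general graph or a general reduced parameter collection. The second concerns the logistic autoregressive network with $n$ nodes. Its Euclidean dimension is now known to lie between $\Omega(2^{n/4})$ and the trivial bound $2^n$, and the correct exponent remains to be found.

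## References

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability*, 6:899–929.

Erlich, Y., Chazan, D., Petrack, S., and Levi, A. (1997). Lower bound on VC-dimension by local shattering. *Neural Computation*, 9:771–776.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65:612–625.

Heckerman, D. and Meek, C. (2019). Embedded Bayesian network classifiers. arXiv:1910.09715.

Janzing, D. and Herrmann, D. J. L. (2003). Reliable and efficient inference of Bayesian networks from sparse data by statistical learning theory. arXiv:cs/0309015.

Lee, W. S., Bartlett, P. L., and Williamson, R. C. (1995). Lower bounds on the VC dimension of smoothly parameterized function classes. *Neural Computation*, 7:1040–1053.

Li, B. and Yang, Y. (2018). Complexity of concept classes induced by discrete Markov networks and Bayesian networks. *Pattern Recognition*, 82:31–37.

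Nakamura, A., Schmitt, M., Schmitt, N., and Simon, H. U. (2005). Inner product spaces for Bayesian networks. *Journal of Machine Learning Research*, 6:1383–1403.

Varando, G., Bielza, C., and Larrañaga, P. (2015). Decision boundary for discrete Bayesian network classifiers. *Journal of Machine Learning Research*, 16:2725–2749.

Varando, G., Bielza, C., Larrañaga, P., and Riccomagno, E. (2018). Markov property in generative classifiers. arXiv:1811.04759.

Yang, Y. and Wu, Y. (2009). VC dimension and inner product space induced by Bayesian networks. *International Journal of Approximate Reasoning*, 50:1036–1045.

Yang, Y. and Wu, Y. (2012). On the properties of concept classes induced by multivalued Bayesian networks. *Information Sciences*, 184:155–165.
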